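# A short proof of the comparison theorem for normal splitting preconditioners of 1D fractional Schrödinger equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cheng and Yang introduced a normal and anti-symmetric splitting (NASS) iteration, and a circulant version (CNAS) of its preconditioner, for discretized one dimensional fractional Schrödinger equations. Their main theorem concerns Strang's circulant on a uniform grid with an even number $M\ge 8$ of interior points, and fractional orders $1<\alpha<2$. It states that the CNAS and NASS preconditioned matrices differ by a matrix of prescribed rank plus a remainder, with explicit norm bounds for both. We give a short self-contained proof, based on a cancellation between the two preconditioners and one telescoping sum. The proof covers $0<\alpha<2$, removes a factor $M^{1/2}$ from both bounds, and makes them uniform in the iteration parameter. The unconditional convergence of the NASS iteration is also recovered, with the original contraction bound, from the Pythagorean theorem.

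**Key words.** circulant matrix, fractional Laplacian, matrix splitting, preconditioning, Toeplitz matrix

**MSC codes.** 65F08, 65F10

## 1 Introduction

Fractional Schrödinger equations arise when quantum mechanics is built on Lévy paths [1]. The model behind this paper is the one dimensional (1D) coupled system

$$
\begin{cases}
\imath u_t-\gamma(-\Delta)^{\alpha/2}u+\rho(|u|^2+\beta|v|^2)u=0,\\
\imath v_t-\gamma(-\Delta)^{\alpha/2}v+\rho(|v|^2+\beta|u|^2)v=0,
\end{cases}
\tag{1.1}
$$

with $\imath=\sqrt{-1}$, $\gamma>0$, $\beta\ge0$ and, in the attractive case, $\rho>0$. Each step of the linearly implicit conservative difference (LICD) scheme [2] requires solving systems with a matrix $D-T+\imath I$, where $D$ is diagonal and $T$ is symmetric Toeplitz.

For these systems, Cheng and Yang [3] proposed the normal and anti-symmetric splitting (NASS) iteration. It is an instance of the normal and skew-Hermitian splitting iteration of Bai, Golub and Ng [4, 5]. Replacing $T$ by a circulant $C$ in the induced preconditioner gives the CNAS preconditioner, which can be applied by the fast Fourier transform. The theory in [3] begins with the convergence of the iteration [3, Theorem 3.1]. It ends with a comparison of the two preconditioned matrices [3, Theorem 4.4], which we call the main theorem.

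The existing proof of the main theorem has several layers. Two lemmas are imported from Zhang, Yang and Chen [6], where the entries of $T$ are estimated by Stirling's formula with remainder and then summed by comparison with integrals. A block partition of $T-C$ is estimated in the $\infty$-norm and converted to the $2$-norm. This yields an intermediate theorem on the quotient of the two preconditioners, which is finally combined with estimates from the convergence proof. The later analysis of a sine-transform preconditioner by Chen, Yang and Zhang [7] uses the same factorization, the same tail estimates and the same change of norm.

The proof given here has three steps.

1. The off-diagonal coefficients of $T$ are consecutive differences of one explicit sequence, and this sequence interlaces with a multiple of $j^{-\alpha}$. Every sum we need is therefore finite and telescopes. No asymptotic expansion is used.
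2. The matrix $T-C$ is a linear combination of partial permutation matrices. Cutting this sum in two and using the triangle inequality gives the $2$-norm bounds directly.
3. The two preconditioners have a common right factor, which cancels when their *inverses* are subtracted. Thus neither the intermediate theorem nor the convergence theory is needed.

Several ingredients are known. Splitting $T-C$ into a low rank part and a small part goes back to R. Chan and Strang [8, 9], and a similar cut of a Hankel correction appears in [7, Lemma 4.6]. Formula (4.3) for the coefficients is in [6, 10], and the closed form of their partial sums is in [11]. Bounding gamma quotients by logarithmic convexity is a classical method associated with Wendel and Gautschi; see [12]. The Gerschgorin step for $C$ follows [6]. Our convergence proof is an energy estimate of the kind used for alternating direction methods by Kellogg [13] and by Lions and Mercier [14]. The contribution is the shorter route and the sharper bounds that it gives. No result of these papers is assumed in the proofs.

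Section 2 fixes the linear system. Section 3 treats the NASS iteration. Section 4 proves the main theorem, and Section 5 contains concluding remarks.

## 2 The discretization and the linear system

Let $0<\alpha<2$. Restrict (1.1) to an interval $[\mathrm a,\mathrm b]$ with zero Dirichlet data. Take a time step $\tau>0$ and $M$ interior nodes with spacing $h=(\mathrm b-\mathrm a)/(M+1)$. The LICD scheme produces systems

$$
(D-T+\imath I)\mathbf u=\mathbf b, \tag{2.1}
$$

where $D\in\mathbb R^{M\times M}$ is diagonal and

$$
T=\mu\,[c_{|p-q|}]_{p,q=1}^M,\qquad \mu=\frac{\gamma\tau}{h^\alpha},\qquad
c_j=\frac{(-1)^j\,\Gamma(\alpha+1)}{\Gamma(\alpha/2-j+1)\,\Gamma(\alpha/2+j+1)}. \tag{2.2}
$$

The entries of $D$ come from the nonlinear term at the previous time level. We use only that $D$ is real symmetric. Throughout, $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, $\varrho(\cdot)$ is the spectral radius, and $\nu=\|D\|$.

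## 3 The NASS iteration method

For a real symmetric matrix $X$ of order $M$, put

$$
\widehat X=\begin{bmatrix}0&X\\-X&0\end{bmatrix}.
$$

The singular values of $\widehat X$ are those of $X$, each taken twice. In particular, $\|\widehat X\|=\|X\|$ and $\operatorname{rank}\widehat X=2\operatorname{rank}X$. Since $\widehat X$ is anti-symmetric, $x$ is orthogonal to $\widehat Xx$, so

$$
\|(tI\pm\widehat X)x\|^2=t^2\|x\|^2+\|\widehat Xx\|^2,\qquad t\in\mathbb R,\ x\in\mathbb R^{2M}. \tag{3.1}
$$

Hence $tI\pm\widehat X$ is invertible for $t>0$. If all eigenvalues of $X$ have modulus at least $r\ge0$, then

$$
\|(tI\pm\widehat X)^{-1}\|\le (t^2+r^2)^{-1/2}. \tag{3.2}
$$

With $x=(\operatorname{Im}\mathbf u;\operatorname{Re}\mathbf u)$ and $f=(-\operatorname{Re}\mathbf b;\operatorname{Im}\mathbf b)$, the system (2.1) becomes

$$
\mathcal Rx=f,\qquad \mathcal R=\mathcal T+\mathcal D,\qquad \mathcal T=I+\widehat T,\qquad \mathcal D=-\widehat D. \tag{3.3}
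$$

By (3.1), the matrices $\mathcal R$, $\omega I+\mathcal T$ and $\omega I+\mathcal D$ are invertible for $\omega>0$. So (3.3) has a unique solution $x^\star$, and the following method is well defined.

**Method 3.1 (The NASS iteration method [3]).** Given $\omega>0$ and $x^{(0)}\in\mathbb R^{2M}$, solve for $m=0,1,2,\dots$

$$
\begin{cases}
(\omega I+\mathcal T)\,x^{(m+\frac12)}=(\omega I-\mathcal D)\,x^{(m)}+f,\\
(\omega I+\mathcal D)\,x^{(m+1)}=(\omega I-\mathcal T)\,x^{(m+\frac12)}+f.
\end{cases}
\tag{3.4}
$$

The matrices $\omega I\pm\mathcal T$ commute, so eliminating the half step gives $\mathcal F_\omega x^{(m+1)}=\mathcal G_\omega x^{(m)}+f$, where

$$
\mathcal F_\omega=\frac1{2\omega}(\omega I+\mathcal T)(\omega I+\mathcal D),\qquad
\mathcal G_\omega=\frac1{2\omega}(\omega I-\mathcal T)(\omega I-\mathcal D)=\mathcal F_\omega-\mathcal R.
$$

The iteration matrix is $\mathcal L_\omega=\mathcal F_\omega^{-1}\mathcal G_\omega$.

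**Theorem 3.1 ([3, Theorem 3.1]).** *For every $\omega>0$,*

$$
\varrho(\mathcal L_\omega)\le\sigma(\omega):=\max_{\lambda\in\lambda(T)}\sqrt{\frac{(\omega-1)^2+\lambda^2}{(\omega+1)^2+\lambda^2}}<1,
$$

*where $\lambda(T)$ is the spectrum of $T$. In particular, $x^{(m)}\to x^\star$ for every $x^{(0)}$.*

*Proof.* Let $e,e',e''$ be the errors of $x^{(m)},x^{(m+\frac12)},x^{(m+1)}$. They satisfy (3.4) with $f=0$. Put $\|x\|_{\mathcal D}=\|(\omega I\pm\mathcal D)x\|$; by (3.1), the sign does not matter. Taking norms in the two equations gives

$$
\|e\|_{\mathcal D}^2=(\omega+1)^2\|e'\|^2+\|\widehat Te'\|^2,\qquad
\|e''\|_{\mathcal D}^2=(\omega-1)^2\|e'\|^2+\|\widehat Te'\|^2 .
$$

Therefore

$$
\|e''\|_{\mathcal D}^2=\|e\|_{\mathcal D}^2-4\omega\|e'\|^2
\le\Big(1-\frac{4\omega}{(\omega+1)^2+\|T\|^2}\Big)\|e\|_{\mathcal D}^2=\sigma(\omega)^2\|e\|_{\mathcal D}^2 .
$$

Since $e''=\mathcal L_\omega e$ and the initial error is arbitrary, the theorem follows. $\square$

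## 4 Preconditioning

The NASS preconditioner is $\mathcal F_\omega$. To define its circulant version, let $M$ be even and take Strang's circulant $C$ in the form used in [3]. With $d=|p-q|$, its entries are

$$
C_{pq}=\begin{cases}\mu c_d,& d<M/2,\\ 0,& d=M/2,\\ \mu c_{M-d},& d>M/2.\end{cases} \tag{4.1}
$$

The CNAS preconditioner is

$$
\widetilde{\mathcal F}_\omega=\frac1{2\omega}(\omega I+\mathcal C)(\omega I+\mathcal D),\qquad \mathcal C=I+\widehat C .
$$

Firstly, we record the location of the eigenvalues of $\mathcal F_\omega^{-1}\mathcal R$. Neither this result nor Theorem 3.1 is used afterwards.

**Theorem 4.1 ([3, Theorems 4.1 and 4.2]).** *Let $\omega>0$. Every eigenvalue $\eta$ of $\mathcal F_\omega^{-1}\mathcal R$ satisfies $|\eta-1|\le\sigma(\omega)<1$ and $|\eta|\le2\|\mathcal R\|/(\omega+1)$. Thus, for fixed $\mathcal R$, the eigenvalues tend to $0$ within the open right half-plane as $\omega\to\infty$.*

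*Proof.* The first bound follows from $\mathcal F_\omega^{-1}\mathcal R=I-\mathcal L_\omega$. The second holds because (3.2) gives $\|\mathcal F_\omega^{-1}\|\le2/(\omega+1)$. $\square$

Secondly, we estimate $C$ and $T-C$. Define

$$
\kappa=\frac{\Gamma(\alpha+1)\sin(\pi\alpha/2)}{\pi\alpha},\qquad
s_j=\kappa\,\frac{\Gamma(j-\alpha/2)}{\Gamma(j+\alpha/2)}\quad(j\ge1),\qquad
\ell=\frac{2^{\alpha+1}\gamma\tau\kappa}{(\mathrm b-\mathrm a)^\alpha}.
$$

**Lemma 4.1.** *Let $0<\alpha<2$. Then $c_0=2s_1$ and, for $j\ge1$,*

$$
c_j<c_{j+1}<0,\qquad |c_j|=s_j-s_{j+1},\qquad s_{j+1}<\kappa j^{-\alpha}<s_j. \tag{4.2}
$$

*Proof.* The reflection formula $\Gamma(z)\Gamma(1-z)=\pi/\sin\pi z$ at $z=j-\alpha/2$ turns (2.2) into

$$
c_j=-\alpha\kappa\,\frac{\Gamma(j-\alpha/2)}{\Gamma(j+1+\alpha/2)},\qquad j\ge0. \tag{4.3}
$$

Now use $\Gamma(z+1)=z\Gamma(z)$. For $j=0$, we get $c_0=2s_1$. For $j\ge1$, we get $c_j<0$ and

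$$
\frac{c_{j+1}}{c_j}=\frac{j-\alpha/2}{j+1+\alpha/2}\in(0,1),\qquad
\alpha s_j=\Big(j+\frac\alpha2\Big)|c_j|,\qquad
\alpha s_{j+1}=\Big(j-\frac\alpha2\Big)|c_j| .
$$

This proves the first two relations in (4.2). For the third, consider the intervals

$$
\Big[j-\frac\alpha2,\ j+\frac\alpha2\Big],\qquad [\,j,\ j+1\,],\qquad \Big[j+1-\frac\alpha2,\ j+1+\frac\alpha2\Big].
$$

Both endpoints increase from each interval to the next. The function $\log\Gamma$ is strictly convex on $(0,\infty)$, so its chord slopes over these intervals increase:

$$
\frac1\alpha\log\frac{\kappa}{s_j}<\log j<\frac1\alpha\log\frac{\kappa}{s_{j+1}} .
$$

This is the third relation. $\square$

**Lemma 4.2.** *Let $0<\alpha<2$, let $M$ be even, and let $k$ be an integer with $1\le k\le M/2$. Then all eigenvalues of $C$ exceed $\ell$. Moreover, $T-C=E+N$ with real symmetric matrices $E$ and $N$ satisfying*

$$
\operatorname{rank}E=2k,\qquad \|E\|<\mu\Big[\frac{c_0}2-\frac{\kappa}{(k+1)^\alpha}\Big],\qquad \|N\|<\frac{\mu\kappa}{k^\alpha}.
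$$

*Proof.* By Gerschgorin's theorem, Lemma 4.1 and $Mh<\mathrm b-\mathrm a$,

$$
\lambda_{\min}(C)\ge\mu\Big(c_0-2\sum_{j=1}^{M/2-1}|c_j|\Big)=2\mu s_{M/2}>2\mu\kappa\,(M/2)^{-\alpha}>\ell .
$$

For $1\le j\le M/2$, let $H_j$ have ones where $|p-q|=M-j$ and zeros elsewhere. It exchanges the first $j$ coordinates with the last $j$ and annihilates the rest, so $\|H_j\|=1$. By (2.2) and (4.1),

$$
T-C=\mu\sum_{j=1}^{M/2}\delta_jH_j,\qquad \delta_j=c_{M-j}-c_j\ \ (j<M/2),\qquad \delta_{M/2}=c_{M/2}.
$$

The first relation in (4.2) gives $0<|\delta_j|\le|c_j|$. Let $E$ collect the terms with $j\le k$, and let $N$ collect the others. The triangle inequality and telescoping give

$$
\|E\|\le\mu(s_1-s_{k+1}),\qquad \|N\|\le\mu s_{k+1}.
$$

The norm bounds follow, since $s_1=c_0/2$ and $\kappa(k+1)^{-\alpha}<s_{k+1}<\kappa k^{-\alpha}$.

The matrix $E$ vanishes outside its upper right and lower left $k\times k$ corners. These occupy disjoint rows and columns, and each is triangular with diagonal entries $\mu\delta_k\ne0$. Hence $\operatorname{rank}E=2k$. $\square$

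Finally, we compare the two preconditioned matrices.

**Theorem 4.2.** *Let $0<\alpha<2$ and $\omega>0$, let $M$ be even, and let $k$ be an integer with $1\le k\le M/2$. Put*

$$
K=\frac{2}{\sqrt{(\omega+1)^2+\ell^2}}\Big(1+\frac{\nu}{\omega+1}\Big).
$$

*Then there are $\mathcal P_\omega,\mathcal Q_\omega\in\mathbb R^{2M\times2M}$ such that*

$$
\widetilde{\mathcal F}_\omega^{-1}\mathcal R=\mathcal F_\omega^{-1}\mathcal R+\mathcal P_\omega+\mathcal Q_\omega \tag{4.4}
$$

*and*

$$
\operatorname{rank}\mathcal P_\omega=4k,\qquad
\|\mathcal P_\omega\|<K\mu\Big[\frac{c_0}2-\frac{\kappa}{(k+1)^\alpha}\Big],\qquad
\|\mathcal Q_\omega\|<K\,\frac{\mu\kappa}{k^\alpha}.
$$

*Proof.* With $E$ and $N$ from Lemma 4.2,

$$
\mathcal F_\omega-\widetilde{\mathcal F}_\omega=\frac1{2\omega}(\widehat E+\widehat N)(\omega I+\mathcal D). \tag{4.5}
$$

Multiply by $\widetilde{\mathcal F}_\omega^{-1}$ on the left and by $\mathcal F_\omega^{-1}\mathcal R$ on the right. The factor $(\omega I+\mathcal D)/(2\omega)$ cancels, leaving

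$$
\widetilde{\mathcal F}_\omega^{-1}\mathcal R-\mathcal F_\omega^{-1}\mathcal R
=\widetilde{\mathcal F}_\omega^{-1}(\widehat E+\widehat N)\,\mathcal B,\qquad \mathcal B=(\omega I+\mathcal T)^{-1}\mathcal R .
$$

Take $\mathcal P_\omega=\widetilde{\mathcal F}_\omega^{-1}\widehat E\mathcal B$ and $\mathcal Q_\omega=\widetilde{\mathcal F}_\omega^{-1}\widehat N\mathcal B$. The outer factors are invertible, so $\operatorname{rank}\mathcal P_\omega=4k$.

By (3.1), $\|\mathcal Tx\|\le\|(\omega I+\mathcal T)x\|$ for all $x$. Together with (3.2) and $\lambda_{\min}(C)>\ell$, this gives

$$
\|\mathcal B\|\le\|\mathcal T(\omega I+\mathcal T)^{-1}\|+\|(\omega I+\mathcal T)^{-1}\mathcal D\|\le1+\frac\nu{\omega+1},
\qquad
\|\widetilde{\mathcal F}_\omega^{-1}\|\le\frac2{\sqrt{(\omega+1)^2+\ell^2}} .
$$

Thus $\|\mathcal P_\omega\|\le K\|E\|$ and $\|\mathcal Q_\omega\|\le K\|N\|$, and Lemma 4.2 completes the proof. $\square$

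The main theorem of [3] follows by weakening the constants. It is stated in terms of

$$
\theta=\Big(1-\frac{1+\alpha}{5+\alpha/2}\Big)^{5+\alpha/2}e^{1+\alpha}\,\kappa,\qquad \theta_0=\sqrt2\,e^{13/12}\,\kappa .
$$

All we need is $0<\theta<\kappa<\theta_0$, where the middle inequality comes from $1-t<e^{-t}$ for $0<t<1$.

**Corollary 4.1 ([3, Theorem 4.4]).** *Let $1<\alpha<2$ and $\omega>0$, and let $M\ge8$ be even. Suppose that $2^\alpha\mu\theta_0/(M-2)^\alpha<\epsilon\le\mu\theta_0$, and put*

$$
k_0=\Big\lceil\Big(\frac{\mu\theta_0}{\epsilon}\Big)^{1/\alpha}\Big\rceil+1,\qquad
K_0=\frac{2(\omega^2+\nu^2)M^{1/2}}{\omega^2\sqrt{(\omega+1)^2+\big[2^{\alpha+1}\gamma\tau\theta/(\mathrm b-\mathrm a)^\alpha\big]^2}} .
$$

*Then (4.4) holds with real matrices satisfying*

$$
\operatorname{rank}\mathcal P_\omega=4k_0,\qquad
\|\mathcal P_\omega\|<K_0\,\mu\Big[\frac{c_0}2-\frac{\theta}{(M-\frac12)^\alpha}\Big],\qquad
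\|\mathcal Q_\omega\|<K_0\,\epsilon .
$$

*Proof.* The lower bound on $\epsilon$ says that $(\mu\theta_0/\epsilon)^{1/\alpha}<M/2-1$. Hence $k_0\le M/2$, and Theorem 4.2 applies with $k=k_0$. Since $\theta<\kappa<\theta_0$ and $k_0+1<M-\frac12$,

$$
\frac{\mu\kappa}{k_0^\alpha}<\epsilon,\qquad \frac{\kappa}{(k_0+1)^\alpha}>\frac{\theta}{(M-\frac12)^\alpha}.
$$

Also $K\le K_0$, because $\theta<\kappa$ and

$$
1+\frac{\nu}{\omega+1}\le1+\frac\nu\omega\le2\Big(1+\frac{\nu^2}{\omega^2}\Big)\le M^{1/2}\,\frac{\omega^2+\nu^2}{\omega^2}.\qquad\square
$$

**Remark 4.1.** We add three comments on the relation to [3].

1. The constant $K$ is at most $2(1+\nu)$ for all $\omega>0$ and all even $M$. In contrast, $K_0$ contains $M^{1/2}$ and, when $D\ne0$, grows like $\omega^{-2}$ as $\omega\to0$.

2. The intermediate result [3, Theorem 4.3] also follows from (4.5). Multiplying only on the left gives
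$$
\widetilde{\mathcal F}_\omega^{-1}\mathcal F_\omega=I+\frac1{2\omega}\widetilde{\mathcal F}_\omega^{-1}(\widehat E+\widehat N)(\omega I+\mathcal D).
$$
By (3.1), $\|\omega I+\mathcal D\|=\sqrt{\omega^2+\nu^2}$. So the terms containing $\widehat E$ and $\widehat N$ obey the rank and norm statements of Theorem 4.2, with $K$ replaced by
$$
\frac{\sqrt{\omega^2+\nu^2}}{\omega\sqrt{(\omega+1)^2+\ell^2}}.
$$
Taking $k=k_0$ gives that result without its factor $M^{1/2}$. This requires $k_0\le M/2$, as does any assertion that a matrix of order $2M$ has rank $4k_0$.

3. Like the original theorem, Theorem 4.2 is a statement about ranks and norms. For fixed $\tau$ and $\epsilon$, the number $k_0$ grows linearly with $M$, and the preconditioned matrices need not be normal. The small number of outlying eigenvalues expected in [3, Remark 4.2] and the mesh independent GMRES convergence observed in [3] are not claimed here.

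## 5 The concluding remarks

For the 1D problem with Strang's circulant, even $M$ and $0<\alpha<2$, the comparison of the NASS and CNAS preconditioners reduces to the Pythagorean identity (3.1), the relations (4.2) and the difference formula (4.5). The identity (3.1) alone gives the convergence of the NASS iteration.

The proof of Theorem 4.2 uses the structure of $T$ and $C$ only through their symmetry and Lemma 4.2. It therefore carries over to any other real symmetric approximation of $T$ for which an analogue of that lemma is available.

## References

[1] N. Laskin, Fractional quantum mechanics and Lévy path integrals, Phys. Lett. A 268 (2000), 298–305.

[2] D.-L. Wang, A.-G. Xiao and W. Yang, A linearly implicit conservative difference scheme for the space fractional coupled nonlinear Schrödinger equations, J. Comput. Phys. 272 (2014).

[3] Y. Cheng and X. Yang, A fast normal splitting preconditioner for attractive coupled nonlinear Schrödinger equations with fractional Laplacian, arXiv:2310.11740.

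[4] Z.-Z. Bai, G. H. Golub and M. K. Ng, Hermitian and skew-Hermitian splitting methods for non-Hermitian positive definite linear systems, SIAM J. Matrix Anal. Appl. 24 (2003), 603–626.

[5] Z.-Z. Bai, G. H. Golub and M. K. Ng, On successive-overrelaxation acceleration of the Hermitian and skew-Hermitian splitting iterations, Numer. Linear Algebra Appl. 14 (2007), 319–335.

[6] F.-Y. Zhang, X. Yang and C. Chen, Diagonal and normal with Toeplitz-block splitting iteration method for space fractional coupled nonlinear Schrödinger equations with repulsive nonlinearities, arXiv:2309.11106.

[7] C. Chen, X. Yang and F.-Y. Zhang, Sine-transform-based fast solvers for Riesz fractional nonlinear Schrödinger equations with attractive nonlinearities, arXiv:2410.03643.

[8] R. H. Chan and G. Strang, Toeplitz equations by conjugate gradients with circulant preconditioner, SIAM J. Sci. Stat. Comput. 10 (1989), 104–119.

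[9] R. H. Chan, Circulant preconditioners for Hermitian Toeplitz systems, SIAM J. Matrix Anal. Appl. 10 (1989), 542–550.

[10] Ó. Ciaurri, L. Roncal, P. R. Stinga, J. L. Torrea and J. L. Varona, Nonlocal discrete diffusion equations and the fractional discrete Laplacian, regularity and applications, arXiv:1608.08913.

[11] T. F. Jones, E. G. Kostadinova, J. L. Padgett and Q. Sheng, A series representation of the discrete fractional Laplace operator of arbitrary order, arXiv:2101.03629.

[12] F. Qi, Bounds for the ratio of two gamma functions, J. Inequal. Appl. 2010, Article ID 493058.

[13] R. B. Kellogg, Another alternating-direction-implicit method, J. Soc. Indust. Appl. Math. 11 (1963), 976–979.

[14] P.-L. Lions and B. Mercier, Splitting algorithms for the sum of two nonlinear operators, SIAM J. Numer. Anal. 16 (1979), 964–979.
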